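# Structure-Preserving Splittings for Parallel Quadratic Programming: A Threshold Between Two and Three States

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Parallel Quadratic Programming (PQP) algorithm splits the dual Hessian of a Model Predictive Control (MPC) problem by the signs of its entries. This can destroy the structure that lets other solvers iterate by linear sweeps along the horizon. We ask whether another non-negative splitting, fixed offline, can restore that structure with little loss in the local convergence rate, in the worst case over the constraint bounds. For linear plants with at most two states it can: sweeps of dimension $O(1/\varepsilon)$ lose only a factor $1+\varepsilon$ at every horizon $N$. For an explicit time-invariant problem with three states it cannot: if the sweep dimension stays bounded, the loss tends to infinity with $N$. For $n\ge 8$ states and a fixed number of constraints per stage, the worst-case sweep dimension needed for any fixed loss factor above one is $N^{1-\Theta(1/n)}$.

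**Keywords:** Quadratic Programming, Model Predictive Control, Multiplicative Updates, Lower Bounds.

## 1. INTRODUCTION

A linear Model Predictive Control (MPC) scheme solves a quadratic programming (QP) problem at every sample. Past and future stages of this problem interact only through the state of the plant. Interior point methods (Rao et al. [1998]) and dual gradient methods (Patrinos and Bemporad [2014]) use this fact to carry out an iteration by sweeps along the horizon, at a cost linear in the horizon length $N$.

The Parallel Quadratic Programming (*PQP*) algorithm of Brand et al. [2011] does not use it. Like the method of Sha et al. [2007], *PQP* separates the positive and negative entries of the Hessian and rescales each variable by a ratio. Its authors name the use of primal sparsity as future work. Related work treats linear convergence (Brand and Chen [2011]), line searches and termination (Di Cairano et al. [2013]), and offline use of the parametric form of MPC (Di Cairano and Brand [2013]).

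The obstacle is that separating entries by sign does not respect the stage structure. However, the update makes sense for any representation of the dual Hessian as a difference of two non-negative matrices. One may therefore hope for a splitting that keeps the structure and converges almost as fast as *PQP*.

We determine when this hope is justified. The *order* $D$ of a splitting is the number of scalars that a linear sweep must carry between stages. Its *slowdown* $\alpha$ is the factor lost against *PQP* in the local convergence rate, in the worst case over the constraint bounds. Splittings are fixed offline, with unlimited computation. For plants with $n$ states and a fixed number of constraints per stage, we prove the following.

- If $n\le2$, slowdown $1+\varepsilon$ is attained with order $O(1/\varepsilon)$ for every $N$. If $n\ge3$, it is attained with order $O(\varepsilon^{-2}N^{1-1/(n-1)}\log^3N)$ (Theorem 1).
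- For one time-invariant problem with $n=3$, bounded order forces $\alpha\to\infty$ as $N\to\infty$ (Theorem 2).
- For each even $n\ge8$, there is a time-invariant problem with $D\alpha^{n-2}=\Omega(N^{1-6/n})$ (Theorem 3).

The threshold comes from a matrix result that is, to our knowledge, new. No bounded rank suffices to approximate the entrywise absolute values of all rank-three matrices within a constant factor, however large the factor is.

The closest results concern other notions of approximation. Alman et al. [2020] study entrywise functions that preserve low rank exactly. Sarlós et al. [2023] give conditional time bounds for Frobenius-norm approximation when the rank grows with the matrix size. Hatami et al. [2020] show that the *sign* pattern of a rank-three matrix can have very small discrepancy. Bounds for signs do not transfer to absolute values: already in rank two, signs have no entrywise approximation of bounded rank, while absolute values do.

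Section 2 defines order and slowdown. Section 3 reduces the question to matrix approximation and proves the required bounds. Section 4 applies the lower bounds to explicit plants, and Section 5 discusses their scope.

## 2. STRUCTURED SPLITTINGS

Absolute values of matrices, and the relation $\le$ between them, are entrywise. Arithmetic is exact.

### 2.1 MPC Scheme

For a plant $x_{t+1}=Ax_t+Bu_t$ with $x_t\in\mathbb R^n$, consider

$$\min_{U=[u_0,\dots,u_{N-1}]}\ \frac12\sum_{t=0}^{N-1}\left(x_t^TSx_t+u_t^TRu_t\right)+\frac12x_N^TPx_N \tag{1}$$

$$\text{s.t.}\quad C_xx_t+C_uu_t\le w_t,\qquad t=0,\dots,N-1, \tag{2}$$

with $p$ constraints per stage and $N\ge2$. Linear terms from a reference signal may be added to the cost. We call $(A,B,S,R,P,C_x,C_u)$ a *design*.

### 2.2 Assumptions

*Assumption 1:* $R\succ0$ and $S,P\succeq0$. Constraints that do not depend on $U$ are discarded.

*Assumption 2:* The design and $N$ are known offline. The bounds $w_t$, such as those of a moving tube, are arbitrary and are known only online.

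### 2.3 Dual Problem

Eliminating the states gives a cost $\frac12U^T\mathcal QU+\mathcal H^TU$ with $\mathcal Q\succ0$, and constraints $VU\le W$. The dual problem is

$$\min_{y\ge0}\ F(y)=\tfrac12y^TQy+h^Ty,\qquad Q=V\mathcal Q^{-1}V^T,\quad h=W+V\mathcal Q^{-1}\mathcal H. \tag{3}$$

The matrix $Q$ is known offline and has positive diagonal. The vector $h$ can take any value.

Equivalently, $Q$ is the covariance matrix of the left sides of Eq. (2) when $x_0=0$ and $U$ is a centered Gaussian vector with covariance $\mathcal Q^{-1}$. If $A$ is invertible, there are vectors $a_i,b_j\in\mathbb R^n$ such that (see Appendix)

$$Q_{ij}=a_i^Tb_j\quad\text{whenever } i \text{ belongs to a later stage than } j. \tag{4}$$

### 2.4 Update Law

A *splitting* is a pair of matrices $G^\pm\ge0$, independent of $h$, with $G^+-G^-=Q$. We identify it with $M=G^++G^-$. Since $G^\pm=(M\pm Q)/2$, every matrix $M\ge|Q|$ is a splitting. Its update is

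$$y_i\leftarrow y_i\,\frac{h_i^-+(G^-y)_i}{h_i^++(G^+y)_i}=y_i-\frac{y_ig_i}{d_i}, \tag{5}$$

where $h^\pm=\max(\pm h,0)$, $g=Qy+h$ and $d=G^+y+h^+$.

*PQP* is the splitting $M_0=|Q|+2\,\mathrm{diag}(r)$, for a fixed vector $r\ge\max(-Q,0)\mathbf 1$. We write $d^0$ for its denominator. The proof of Lemma 3.1 in Brand et al. [2011] shows that

$$\mathrm{diag}(d^0_i/y_i)\succeq Q\qquad\text{for all } y>0. \tag{6}$$

### 2.5 Order and Slowdown

Cutting the horizon between two stages divides a matrix into four blocks. The *order* of the matrix is the largest rank of an off-diagonal block, over all cuts.

The product $My$ can be formed by a forward and a backward linear time-varying recursion, each with at most $D$ states, exactly when $M$ has order at most $D$ (Dewilde and van der Veen [1998]). By Eq. (4) and continuity, $Q$ has order at most $n$. A splitting of order $D$ therefore costs $O(N(D+n+p)^2)$ operations per iteration.

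Call $h$ *regular* if problem (3) has a solution $y^*$, with support $\mathcal A$, such that $Q_{\mathcal A\mathcal A}\succ0$ and $g_i>0$ for $i\notin\mathcal A$. This solution is unique, and $d>0$ there. The Jacobian of Eq. (5) at $y^*$ is block triangular. Its eigenvalues are $1-\lambda$, where $\lambda$ runs over

$$\text{the eigenvalues of }\ \mathrm{diag}(y_i^*/d_i)_{i\in\mathcal A}\,Q_{\mathcal A\mathcal A}\quad\text{and the numbers }\ g_i/d_i,\ \ i\notin\mathcal A. \tag{7}$$

Let $\gamma_M(h)$ be one minus the spectral radius of this Jacobian. When $\gamma_M$ is small and positive, the asymptotic number of iterations per digit is proportional to $1/\gamma_M$.

The *slowdown* of $M$ is the least $\alpha\ge1$ such that

$$\gamma_{M_0}(h)\le\alpha\,\gamma_M(h)\qquad\text{for all regular } h.$$

It is infinite if there is no such $\alpha$.

## 3. PROOF OF THE BOUNDS

Let $\mathcal C(D,\beta)$ be the class of real matrices $X$, of any size, for which some matrix $Y$ satisfies

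$$\operatorname{rank}Y\le D,\qquad |X|\le Y\le\beta|X|.$$

This class is closed under taking submatrices and under multiplying rows or columns by real numbers. By compactness, it is also closed under limits of matrices of a fixed size.

The argument has four parts:

1. Slowdown is governed by the entrywise ratio of $M$ to $|Q|$.
2. All matrices of rank two lie in a single class $\mathcal C(D,1+\varepsilon)$.
3. No class $\mathcal C(D,\beta)$ contains all matrices of rank three.
4. In higher rank, the obstruction is polynomially large.

**Lemma 3.1.** (a) If $M_0\le M\le M_0+\varepsilon|Q|$, then the update (5) does not increase $F$ at any $y>0$, and $M$ has slowdown at most $1+\varepsilon$.

(b) If $Q\succ0$ and $M$ has slowdown $\alpha<\infty$, then $M_{ij}\le(2\alpha-1)|Q_{ij}|$ for all $i\ne j$.

**Proof.** (a) We have $d^0\le d\le d^0+\frac\varepsilon2|Q|y$. By Eq. (6), $K=\mathrm{diag}(d_i/y_i)\succeq Q$. The step $-K^{-1}g$ thus changes $F$ by at most $-\frac12g^TK^{-1}g$.

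At $y^*$ we have $g\ge0$, so the numerator of *PQP* is at most its denominator. Hence $|Q|y^*\le2d^0$ and

$$d^0\le d\le(1+\varepsilon)d^0 .$$

Restrict Eq. (6) to $\mathcal A$ and let $y\to y^*$. Together with $g\le d^0$, this shows that all numbers in (7) lie in $(0,1]$ for both splittings. In each case $\gamma$ is therefore the smallest of them. By the Rayleigh quotient formula, replacing $d^0$ by $d$ reduces this minimum by a factor of at most $1+\varepsilon$.

(b) For small $\tau>0$, put $y^*=\tau e_i+e_j$. Set $g_i=g_j=0$, set all other entries of $g$ to $1/\tau$, and take $h=g-Qy^*$. This $h$ is regular, with $\mathcal A=\{i,j\}$.

Let $\tau\to0$. For $l\notin\mathcal A$ we have $g_l/d_l\to1$. For $l\in\mathcal A$ we have $d_l=\max\{(G^+y^*)_l,(G^-y^*)_l\}$, so

$$d_j\to G^+_{jj},\qquad d_i\to\mu:=\tfrac12\left(M_{ij}+|Q_{ij}|\right).$$

If $\mu=0$ there is nothing to prove. Otherwise, one eigenvalue of the $2\times2$ matrix in (7) tends to $Q_{jj}/G^+_{jj}\in(0,1]$. The product of the two eigenvalues is $\tau\det Q_{\mathcal A\mathcal A}/(d_id_j)$. Hence

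$$\gamma_M(h)\sim\frac{\tau\det Q_{\mathcal A\mathcal A}}{\mu\,Q_{jj}} .$$

If $Q_{ij}\neq0$, the same formula holds for $M_0$ with $|Q_{ij}|$ in place of $\mu$. Thus $\mu\le\alpha|Q_{ij}|$, which is the claim.

If $Q_{ij}=0$, the $2\times2$ matrix for $M_0$ is diagonal, with entries $Q_{ll}/(Q_{ll}+r_l)$. Then $\gamma_{M_0}$ stays away from zero while $\gamma_M\to0$, contradicting $\alpha<\infty$. ■

*Remark:* The proof of (b) uses only two active constraints, and it works for every $r\ge0$.

The upper bounds use three published results.

- For $0<\varepsilon\le1$ there is a map $\Gamma:\mathbb R\to\mathbb R^{q}$, with $q=O(1/\varepsilon)$, such that $|a-b|\le\|\Gamma(a)-\Gamma(b)\|^2\le(1+\varepsilon)|a-b|$ for all $a,b$ (Kahane [1981]).
- For fixed $q\ge2$, any $m$ points in $\mathbb R^q$ can be ordered so that each hyperplane avoiding them separates $O(m^{1-1/q})$ consecutive pairs (Chazelle and Welzl [1989]).
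- Any $m$ unit vectors can be mapped into dimension $O(\eta^{-2}\log m)$ with all inner products changed by at most $\eta$ (Johnson and Lindenstrauss [1984]).

Such orderings were applied to sign matrices by Alon et al. [2016]. The passage from a factorization with short vectors to one of low rank is as in Lee and Shraibman [2009].

**Lemma 3.2.** Let $X$ be an $m\times m$ matrix of rank at most $n$, with $m\ge2$, and let $0<\varepsilon\le1$. Then $X\in\mathcal C(D,1+\varepsilon)$, where $D=O(1/\varepsilon)$ if $n\le2$, and $D=O_n(\varepsilon^{-2}m^{1-1/(n-1)}\log^3m)$ if $n\ge3$.

**Proof.** For $n\le2$, the closure properties let us assume $X_{ij}=a_i-b_j$ with real $a_i,b_j$. Take $Y_{ij}=\|\Gamma(a_i)-\Gamma(b_j)\|^2$. Expanding the square shows that $Y$ has rank at most $q+2$.

For $n\ge3$, we may likewise assume $X_{ij}=\ell_i(b_j)\ne0$, with points $b_j\in\mathbb R^{n-1}$ and affine functions $\ell_i$. Order the columns so that each row of $\operatorname{sign}X$ has at most $\kappa=O(m^{1-1/(n-1)})$ constant runs. Divide each run into $O(\log m)$ dyadic intervals.

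Let $f_i$ be the signed indicator vector of the dyadic intervals used in row $i$. Let $f'_j$ indicate the dyadic intervals containing $j$. Then

$$\operatorname{sign}X_{ij}=f_i^Tf'_j,\qquad\|f_i\|^2=O(\kappa\log m),\qquad\|f'_j\|^2=O(\log m).$$

Dimension reduction gives a matrix $Z$ of rank $O(\varepsilon^{-2}\kappa\log^3m)$ with $|Z_{ij}-\operatorname{sign}X_{ij}|\le\varepsilon/3$. The matrix $Y_{ij}=X_{ij}Z_{ij}/(1-\varepsilon/3)$ has rank at most $n\operatorname{rank}Z$ and satisfies $|X|\le Y\le(1+\varepsilon)|X|$. ■

The next lemma is the central step. Kahane's curve is nowhere differentiable. We show that in one more dimension, averaging over great circles forces a differentiability that the absolute value cannot have.

**Lemma 3.3.** There are no finite $D$ and $\beta$ for which $\mathcal C(D,\beta)$ contains every matrix of rank at most three.

**Proof.** Suppose that such $D$ and $\beta$ exist.

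*Step 1: passage to the sphere.* Let $v_1,v_2,\dots$ be dense in the unit sphere $\mathbb S^2$. For each $m$, take an approximant $Y$ for $[v_i^Tv_j]_{i,j\le m}$. Among its rows, choose a basis of the row space with maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Hence $Y_{ij}=\phi_i^T\psi_j$ with $\phi_i\in[-1,1]^D$ and $\psi_j\in[0,\beta]^D$.

A diagonal subsequence gives vectors that work for all $i,j$ at once. The closures of $\{(v_i,\phi_i)\}$ and $\{(v_j,\psi_j)\}$ are compact and project onto $\mathbb S^2$. Take the lexicographically least point in each fiber. This gives bounded Borel maps $\phi,\psi:\mathbb S^2\to\mathbb R^D$ with

$$|u^Tv|\le\phi(u)^T\psi(v)\le\beta|u^Tv|\qquad\text{for all }u,v\in\mathbb S^2. \tag{8}$$

*Step 2: two averages.* Let $\mathcal Rf(v)$ be the mean of $f$ over the great circle orthogonal to $v$. This is the Funk transform, and it is self-adjoint on $L^2$. On spherical harmonics of degree $l$ it multiplies by the Legendre value $P_l(0)=O((1+l)^{-1/2})$. It therefore maps the Sobolev space $H^s$ into $H^{s+1/2}$.

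Put $\Sigma=\mathcal R(\phi\phi^T)$. This matrix function is bounded, positive semi-definite, and in $H^{1/2}$. Eq. (8) gives $\phi(u)^T\psi(v)=0$ for $u\perp v$, so

$$\Sigma(v)\psi(v)=0. \tag{9}$$

Let $\rho$ be the essential maximum of $\operatorname{rank}\Sigma(v)$. The set $Z$ on which the rank equals $\rho$ has positive measure. With $\lambda_1,\dots,\lambda_\rho$ the largest eigenvalues of $\Sigma(v)$, define

$$\Pi(v)=\prod_{l=1}^{\rho}\left(\lambda_lI-\Sigma(v)\right),$$

except on the null set where the rank exceeds $\rho$, where we put $\Pi=0$. On $Z$, the matrix $\Pi(v)$ is a positive multiple of the orthogonal projector onto $\ker\Sigma(v)$. Off $Z$, it vanishes.

Where the rank is at most $\rho$, the elementary symmetric functions of $\lambda_1,\dots,\lambda_\rho$ are, up to sign, coefficients of the characteristic polynomial of $\Sigma$. Thus $\Pi$ agrees almost everywhere with a fixed polynomial in the entries of $\Sigma$. Since $H^{1/2}\cap L^\infty$ is closed under products, $\Pi\in H^{1/2}$. Consequently

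$$T=\mathcal R\Pi\in H^1,\qquad T(u)\succeq0 .$$

*Step 3: the kernel and range of $T$.* Self-adjointness gives

$$\int\phi^TT\phi=\int\operatorname{tr}(\Sigma\,\Pi)=0 .$$

Therefore

$$T(u)\phi(u)=0\qquad\text{for almost every }u. \tag{10}$$

Next, $\int\mathcal R1_Z=\int1_Z>0$. Hence, for a set of $u$ of positive measure, the circle orthogonal to $u$ meets $Z$ in positive length.

Fix such a $u$. As $T(u)$ is a mean of positive semi-definite matrices, $\Pi(v)$ annihilates $\ker T(u)$ for almost every $v\perp u$. So there is a $v\in Z$ with $v\perp u$ and

$$\ker\Sigma(v)=\operatorname{range}\Pi(v)\subseteq\operatorname{range}T(u).$$

By Eq. (9), $\psi(v)=T(u)z$ for some vector $z$.

*Step 4: differentiation.* Measurable functions are approximately continuous almost everywhere, and $H^1$ functions are approximately differentiable almost everywhere (Evans and Gariepy [1992], Sections 1.7 and 6.1). Choose $u$ in Step 3 so that $\phi$ is approximately continuous and $T$ is approximately differentiable at $u$.

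For $u'$ near $u$, let $\xi$ be the projection of $u'$ onto the plane $u^\perp$. By Eqs. (8) and (10),

$$|\xi^Tv|=|u'^Tv|\le\phi(u')^T\psi(v)=\phi(u')^T\left(T(u)-T(u')\right)z=\ell(\xi)+o(\|\xi\|)$$

as $\xi\to0$ in a set of density one. Here $\ell(\xi)=-\phi(u)^T\,dT_u(\xi)\,z$ is linear in $\xi$.

A set of density one approaches the origin from every direction. The directions $v$ and $-v$ give $\ell(v)\ge1$ and $-\ell(v)\ge1$, a contradiction. ■

For a quantitative bound we work on the torus $\mathbb T^k=(\mathbb R/2\pi\mathbb Z)^k$, with normalized measure, and put

$$\Psi(z)=\cos z_1+\dots+\cos z_k .$$

The proof uses the smoothness of averages of absolutely convergent Fourier expansions over curved surfaces. This idea goes back to Schwartz [1948].

**Lemma 3.4.** Let $k\ge4$, $D\ge1$, $\beta\ge1$ and $0<\delta\le1$. Let $\phi,\psi:\mathbb T^k\to\mathbb R^D$ be bounded and measurable. Suppose that $Y(z,z')=\phi(z)^T\psi(z')$ is non-negative and satisfies

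$$|\Psi(z-z')|-\delta\le Y(z,z')\le\beta\left(|\Psi(z-z')|+\delta\right)$$

for all $z,z'$. Then $D\beta^{2k-2}\ge c_k\delta^{3-k}$, where $c_k>0$ depends only on $k$.

**Proof.** Constants $c,C>0$ below depend only on $k$. Define

$$f(z)=\int Y(z'+z,z')\,dz'.$$

This function is continuous, being a finite sum of convolutions of bounded functions. Its Fourier coefficients are the diagonal entries, in the Fourier basis, of the integral operator with kernel $Y$. That operator has rank at most $D$, so its trace norm is at most $\sqrt D\,\|Y\|_{L^2}$. Hence

$$\sum_{\nu\in\mathbb Z^k}|\hat f(\nu)|\le(k+1)\beta\sqrt D. \tag{11}$$

We next find a curved piece of the surface $\Psi=0$. Choose $j\in\{2,3\}$ with $k-j$ odd. Take a point whose first $j$ cosines equal $1/j$ and whose other cosines are $\pm1$ with sum $-1$. There $\Psi=0$, and the gradient is nonzero and supported on the first $j$ coordinates. The Hessian is diagonal, with entries $-1/j$ on those coordinates and $\mp1$ on the others. It is therefore nondegenerate on the tangent plane.

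Near this point, the level sets $\Psi=\tau$ with $|\tau|\le\tau_0$ form a smooth family of graphs $\zeta(\cdot,\tau)$ with nonzero Gaussian curvature. Here $\tau_0\in(0,1]$ depends only on $k$. Fix a smooth probability density $\chi$, compactly supported in their common domain, and put

$$\mu_\nu(\tau)=\int e^{\mathrm i\nu^T\zeta(\xi,\tau)}\chi(\xi)\,d\xi,\qquad \mu(\tau)=\sum_\nu\hat f(\nu)\mu_\nu(\tau).$$

Since $\mu(\tau)$ is an average of $f$ over points with $\Psi=\tau$,

$$\max(0,|\tau|-\delta)\le\mu(\tau)\le\beta(|\tau|+\delta). \tag{12}$$

The Fourier transform of a smooth compactly supported density on a hypersurface with nonzero Gaussian curvature is $O(\|\nu\|^{-\kappa})$, where $\kappa=(k-1)/2$ (Stein [1993], Chapter VIII). The bound is uniform over our compact smooth family. Each derivative in $\tau$ contributes at most one factor $1+\|\nu\|$, so

$$|\mu_\nu|\le C(1+\|\nu\|)^{-\kappa},\qquad|\mu_\nu^{(k)}|\le C(1+\|\nu\|)^{k-\kappa}.$$

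Let $0<\sigma\le\tau_0$. On $[-\sigma,\sigma]$, replace $\mu_\nu$ by zero if $1+\|\nu\|>1/\sigma$, and by its Taylor polynomial of degree $k-1$ otherwise. In both cases the error is at most $C\sigma^\kappa$. By Eq. (11), there is a real polynomial $q$ of degree less than $k$ with

$$|\mu-q|\le\eta:=C\beta\sqrt D\,\sigma^\kappa\quad\text{on }[-\sigma,\sigma].$$

Now set $s=4\beta\delta$ and $\sigma=12k^4\beta s$. If $\sigma>\tau_0$, then $\beta^2\ge c/\delta$ and the lemma follows.

Otherwise, suppose that $\eta\le s/8$. Eq. (12) gives $\mu(s)+\mu(-s)-2\mu(0)\ge s$, and hence

$$q(s)+q(-s)-2q(0)\ge s/2 .$$

It also gives $|q|\le3\beta\sigma$ on $[-\sigma,\sigma]$. By Markov's inequality for polynomials, $|q''|\le3k^4\beta/\sigma$ there. The same second difference is then at most $3k^4\beta s^2/\sigma=s/4$, a contradiction.

Thus $\eta>s/8$, which means $\sqrt D\,(\beta^2\delta)^\kappa\ge c\delta$. Squaring proves the lemma. ■

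**Theorem 1.** Let $0<\varepsilon\le1$. For every design and every horizon, there is a splitting whose update never increases $F$, whose slowdown is at most $1+\varepsilon$, and whose order is

$$O(1/\varepsilon)\ \text{ if } n\le2,\qquad O_n\!\left(\varepsilon^{-2}(pN)^{1-1/(n-1)}\log^3(pN)\right)\ \text{ if } n\ge3 .$$

**Proof.** First let $A$ be invertible. Apply Lemma 3.2 to the matrix $[a_i^Tb_j]$ of Eq. (4), obtaining $Y$. Put $M_{ij}=M_{ji}=Y_{ij}$ when $i$ belongs to a later stage than $j$, and put $M=M_0$ within each stage. Each off-diagonal block at a cut is a submatrix of $Y$ or $Y^T$, which bounds the order. Lemma 3.1(a) gives the other claims.

For singular $A$, take invertible matrices tending to $A$. The entries just constructed between different stages remain bounded, so they converge along a subsequence. The entrywise bounds and the rank bounds pass to the limit. ■

## 4. CASE STUDY

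We now consider three designs, each independent of $N$ and with one constraint per stage. In each, the constraint at stage $t$ involves $u_t$ and no later input. Thus $V$ has full row rank, the primal problem is always feasible, and $Q\succ0$.

The *middle block* of a matrix has rows $t\ge N/2$ and columns $s<N/2$. By Lemma 3.1(b), if a splitting has order at most $D$ and slowdown at most $\alpha$, then

$$\text{the middle block of }Q\text{ lies in }\mathcal C(D,2\alpha). \tag{13}$$

For $k\ge1$, we use the frequencies

$$\theta=2\pi\left(2^{1/(k+1)},2^{2/(k+1)},\dots,2^{k/(k+1)}\right).$$

They have the following classical property (see Appendix):

$$\text{for any }L\text{ consecutive integers }t,\text{ the points }t\theta\text{ are }O_k(L^{-1/k})\text{-dense in }\mathbb T^k. \tag{14}$$

Let $\mathrm{Rot}(\cdot)$ denote a plane rotation. The *bank of $k$ oscillators* is the design with $2k$ states given by

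$$A=\mathrm{diag}\left(\mathrm{Rot}(\theta_1),\dots,\mathrm{Rot}(\theta_k)\right),\qquad B=R=I,$$

with $S$ and $P$ any non-negative multiples of $I$. Its constraint is $c^Tx_{t+1}\le w_t$, where $c=(1,0,\dots,1,0)^T$.

In the coordinates $A^{-t}x_t$, the cost separates into $2k$ identical scalar integrator problems. Apply Eq. (4) to the scalar problem, whose closed-loop factors and state variances are positive. This gives

$$Q_{ts}=a_tb_s\,c^TA^{t-s}c=a_tb_s\,\Psi(t\theta-s\theta),\qquad t>s, \tag{15}$$

with scalars $a_t,b_s>0$.

### 4.1 Example I: One Oscillator

Take $k=1$. Theorem 1 gives order $O(1/\varepsilon)$ here, as it does for the two-state servo of Brand et al. [2011]. In contrast, the *PQP* splitting itself has order $\Omega(N)$.

To see this, note that the middle block of $M_0$ is a rescaling of $[\,|\cos(t\theta-s\theta)|\,]$. By (14), the interval $(0,\pi)$ contains $\Omega(N)$ disjoint arcs, each with three row angles $z_1<z_2<z_3$ and a point $s\theta+\pi/2$ strictly between $z_1$ and $z_2$. Keep one such column $s$ for each arc.

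For each arc, take a nonzero combination of its three rows that annihilates both $\sin z$ and $\cos z$. All three coefficients are nonzero. The combination vanishes on the columns of the other arcs, since these are sinusoids on this arc. It does not vanish on the arc's own column, which differs from a sinusoid at $z_1$ only. The rank is therefore at least the number of arcs.

### 4.2 Example II: An Integrator and an Oscillator

With $\theta=2\pi\sqrt2$, consider the three-state design

$$A=\mathrm{diag}(1,\mathrm{Rot}(\theta)),\quad B=R=I,\quad S=0,\quad P=\mathrm{diag}(1,0,0),$$

$$C_x=[\,2\ \ 1\ \ 0\,],\qquad C_u=[\,2\ \ 0\ \ 0\,].$$

**Theorem 2.** For this design and every fixed $D$, the infimum of the slowdown over all splittings of order at most $D$ tends to infinity as $N\to\infty$.

**Proof.** The constrained quantity is $2(x_{t+1})_1+(x_t)_2$. In the Gaussian description of Section 2.3, the integrator inputs have covariance

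$$(I+\mathbf 1\mathbf 1^T)^{-1}=I-\mathbf 1\mathbf 1^T/(N+1).$$

The oscillator inputs are standard Gaussians, independent of them. For $1\le s<t$ it follows that

$$\frac{Q_{ts}}{s}=\frac{4(N-t)}{N+1}\left(1+\frac1s\right)+\cos(t\theta-s\theta). \tag{16}$$

Suppose that the theorem fails. By (13), the middle blocks then lie in one class $\mathcal C=\mathcal C(D,\beta)$ for infinitely many $N$. We take two limits.

First let $f\in(0,2)$, and let $\omega$ be an angle. By (14), we can choose $t=(1-f/4)N+O(\sqrt N)$ with $t\theta\to\omega$ modulo $2\pi$. Keeping the columns fixed and letting $N\to\infty$ in Eq. (16), we find that $\mathcal C$ contains every finite matrix

$$\left[f_i\left(1+1/s_j\right)+\cos(\omega_i-s_j\theta)\right],\qquad f_i\in(0,2),\quad s_j\in\{1,2,\dots\}. \tag{17}$$

Next fix real numbers $q_i,\eta_i,\xi_j$ and positive numbers $\sigma_j$. For large $L$, take $f_i=1+q_i/L^2$ and $\omega_i=\pi+\eta_i/L$. By (14), there are integers $s_j$ with

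$$s_j=L^2/\sigma_j+O(L^{3/2}),\qquad s_j\theta=\xi_j/L+O(L^{-3/2})\pmod{2\pi}.$$

Multiply the matrix (17) by $L^2$ and let $L\to\infty$. The limit is

$$\left[q_i+\sigma_j+\tfrac12(\eta_i-\xi_j)^2\right]\in\mathcal C .$$

The positivity of the $\sigma_j$ is no restriction, since a common constant can be moved from the $q_i$ to the $\sigma_j$. Absorbing the squares, we see that $\mathcal C$ contains every matrix $[q_i'+\sigma_j'-\eta_i\xi_j]$.

Its entries are the inner products of $(1,q_i',\eta_i)$ with $(\sigma_j',1,-\xi_j)$. Multiples of vectors of either form are dense in $\mathbb R^3$. Hence $\mathcal C$ contains all matrices of rank at most three, contradicting Lemma 3.3. ■

### 4.3 Example III: A Bank of Oscillators

**Theorem 3.** Let $k\ge4$. There is a constant $c_k'>0$ such that, for all sufficiently large $N$, every splitting for the bank of $k$ oscillators with order $D$ and finite slowdown $\alpha$ satisfies

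$$D\,\alpha^{2k-2}\ge c'_k\,N^{1-3/k}.$$

**Proof.** By (13) and (15), the matrix $[\Psi(t\theta-s\theta)]_{t\ge N/2>s}$ lies in $\mathcal C(D,2\alpha)$. Let $Y$ be its approximant.

By (14), there are measurable choices $t(z)\ge N/2$ and $s(z)<N/2$ such that $t(z)\theta$ and $s(z)\theta$ lie within $O_k(N^{-1/k})$ of $z$. In particular, the block is nonzero for large $N$, so $D\ge1$.

Since $\Psi$ is Lipschitz, the kernel $Y_{t(z),s(z')}$ satisfies the hypotheses of Lemma 3.4 with $\beta=2\alpha$ and $\delta=C_kN^{-1/k}$. That lemma gives the bound. ■

*Remark:* Fix $\alpha>1$, $n\ge8$ and $p$, and add an idle state if $n$ is odd. By Theorems 1 and 3, the order needed for slowdown at most $\alpha$, in the worst case over designs, lies between

$$\Omega\!\left(N^{1-3/\lfloor n/2\rfloor}\right)\qquad\text{and}\qquad O\!\left(N^{1-1/(n-1)}\log^3N\right).$$

A matrix with no structure at all has order $O(N)$.

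## 5. CONCLUSIONS AND FUTURE WORK

For plants with at most two states, a change of splitting gives *PQP* an iteration cost linear in the horizon, with an arbitrarily small loss in local rate. With three states, bounded order and bounded slowdown can already be incompatible. For large $n$, bounded slowdown allows the worst-case order to be reduced only by a factor $N^{\Theta(1/n)}$.

The lower bounds concern splittings fixed offline and evaluated by stagewise linear recursions, and they are worst-case over the constraint bounds. They do not bound the running time of other implementations, such as fast transforms or randomized estimation of the denominators by the sketches of Indyk [2006]. Theorem 2 also gives no rate of growth. Finding that rate, and the exact exponent of $N$ for each $n$, remain open.

## 6. APPENDIX

*Derivation of Eq. (4):* Let $P_t\succeq0$ solve the Riccati recursion for Eq. (1), with $P_N=P$. Put

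$$R_t=R+B^TP_{t+1}B,\qquad K_t=R_t^{-1}B^TP_{t+1}A,\qquad \tilde u_t=u_t+K_tx_t .$$

For $x_0=0$, completing the square gives $U^T\mathcal QU=\sum_t\tilde u_t^TR_t\tilde u_t$. The map from $U$ to $(\tilde u_t)$ is a linear bijection, so the $\tilde u_t$ are independent Gaussian vectors. Moreover,

$$x_{t+1}=A_tx_t+B\tilde u_t,\qquad A_t=A-BK_t=(I+BR^{-1}B^TP_{t+1})^{-1}A .$$

If $A$ is invertible, so is $\Phi_t=A_{t-1}\cdots A_0$.

Let $z_j$ be a constrained quantity at a stage $s<t$. It is independent of $\tilde u_{s+1},\dots,\tilde u_t$. Therefore

$$\mathrm{Cov}(C_xx_t+C_uu_t,\ z_j)=\left[(C_x-C_uK_t)\Phi_t\right]\left[\Phi_{s+1}^{-1}\,\mathrm{Cov}(x_{s+1},z_j)\right].$$

The rows of the first factor are the $a_i^T$, and the second factor is $b_j$. ■

*Derivation of (14):* Put $\omega=\theta/2\pi$. The numbers $1,\omega_1,\dots,\omega_k$ are algebraic integers and form a basis of a field of degree $k+1$.

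Let $\nu\in\mathbb Z^k\setminus\{0\}$ and $j\in\mathbb Z$ satisfy $|j-\nu^T\omega|\le1$. The norm of $j-\nu^T\omega$ is a nonzero integer, and its other $k$ conjugates are $O(\|\nu\|)$. Hence $|j-\nu^T\omega|\ge c\|\nu\|^{-k}$.

For $\Lambda\ge1$, consider the lattice

$$\left\{\left(\Lambda^{1/k}(t\omega-l),\ t/\Lambda\right):t\in\mathbb Z,\ l\in\mathbb Z^k\right\}.$$

Its dual consists of the vectors $(\Lambda^{-1/k}\nu,\ \Lambda(j-\nu^T\omega))$. By the preceding inequality, the nonzero dual vectors have length bounded below independently of $\Lambda$.

The covering radius of a lattice times the length of a shortest nonzero dual vector is bounded in terms of the dimension (Banaszczyk [1993]). The covering radius is thus at most a constant $C_k$. So every point of $\mathbb T^k$ lies within $2\pi C_k\Lambda^{-1/k}$ of some $t\theta$ with $t$ in any prescribed interval of length $2C_k\Lambda$. Taking $\Lambda$ proportional to $L$ proves (14) for large $L$, and it is trivial for bounded $L$. ■
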